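\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb I^d}
\newcommand{\R}{\mathbb R}
\newcommand{\Net}{\Phi_{L,s}^{pool}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Optimal Approximation Rate for Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin showed that convolutional neural networks with zero-padding, max-pooling and depth $L$ approximate $r$-smooth functions of $d$ variables at the rate $L^{-2r/d}$, up to logarithmic factors in the upper and the lower bound. We give a short, elementary and self-contained proof, which also removes both logarithms. The approximating network is Lagrange's interpolation formula written in terms of a triangle wave. It needs no digit-by-digit decoder and no repair near cell boundaries. A better learning rate for empirical risk minimization follows.
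\end{abstract}

\end{frontmatter}

\section{Introduction}

A convolutional layer reuses a few weights at every position, and a basic question in deep learning theory is whether this economy costs approximation power. We consider one-dimensional, one-channel networks with the activation $\sigma(t)=\max\{t,0\}$. Given a filter $\vec w=(w_0,\dots,w_s)$, extended by zero, and a bias $\vec b\in\R^{d'+s}$, a layer with zero-padding maps $\vec v\in\R^{d'}$ to
\begin{equation}\label{layer}
 \sigma(\vec w*\vec v+\vec b),\qquad
 (\vec w*\vec v)_j=\sum_{k=1}^{d'}w_{j-k}v_k,\quad j=1,\dots,d'+s.
\end{equation}

Zhou proved that networks built from such layers are universal \cite{zhou-univ} and that, with downsampling, they can imitate fully connected networks \cite{zhou-down}; see also \cite{han}. Lin \cite[Theorem 2.1]{lin} showed that with max-pooling and depth $L$, their worst-case error on $r$-smooth functions lies between constant multiples of
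\begin{equation}\label{lin-rates}
 (L\log L)^{-2r/d}\qquad\text{and}\qquad (L/\log L)^{-2r/d}.
\end{equation}
That proof is a reduction to six lemmas taken or adapted from other papers. The difficulty of the upper bound lies in a theorem of Yarotsky and Zhevnerchuk on fully connected networks of width $2d+10$ \cite[Theorem 4.1]{yz}. The lower bound rests on a covering number estimate and on a theorem from \cite{guo}.

In this note we prove Lin's theorem from first principles, with $L^{-2r/d}$ on both sides. The proof uses only calculus, linear algebra and the factorization of real polynomials.

\section{Approximation Rates Analysis}

Max-pooling of size $u$ is the map
$$
 \mathcal S_u(\vec v)=\Big(\max_{1\le j\le u}v_{(k-1)u+j}\Big)_{k=1}^{\lfloor d'/u\rfloor},\qquad \vec v\in\R^{d'}.
$$
Put $H=2d+10$. A \emph{block of size $u$} consists of $\lceil uH/(s-1)\rceil$ layers \eqref{layer} followed by $\mathcal S_u$. The network of \cite{lin} applies to $x\in\R^d$ one block of size $d$ and then blocks of size $H$. It stops after $L$ layers, possibly inside a block, and ends with a linear functional. Let $\Net$ be the set of functions so obtained. As in \cite{lin}, the parameters are arbitrary real numbers.

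A block returns more than $H$ entries. The surplus may be deleted or kept, and our proof covers both conventions.\footnote{In \cite{lin} the pooling layers are identified by their widths, computed as if each pooled vector had length $H$. We pool at the layers used in the proof there; deleting the surplus gives exactly the stated widths. Keeping the surplus while testing for those widths would, for $s=2$, never trigger a second pooling, contrary to the bounded width asserted in \cite{lin}.} In either case the width is bounded in terms of $s$ and $d$, since every block after the first adds a fixed amount to the length and then divides it by $H$.

Let $\I=[0,1]^d$, write $\|\cdot\|$ for the uniform norm on $\I$, and put $R=\lceil r\rceil$ and $\mu=r-R+1\in(0,1]$. The class $Lip^{(r,c_0)}$ consists of the $R-1$ times differentiable functions on $\I$ with
$$
 |\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0\|x-x'\|_2^\mu,\qquad |\alpha|=R-1,\quad x,x'\in\I,
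$$
and $Lip_M^{(r,c_0)}$ is the subset on which $\|f\|\le M$. Let $\pi_Mf=\max\{-M,\min\{f,M\}\}$.

\begin{theorem}\label{thm:app}
Let $r,c_0,M>0$ and $s\ge2$. There are $C_1,C_2>0$ depending only on $r,c_0,s,d$, and $L_0$ depending also on $M$, such that for all $L\ge L_0$,
\begin{equation}\label{main}
 C_1L^{-2r/d}\le\sup_{f\in Lip_M^{(r,c_0)}}\ \inf_{h\in\Net}\|f-\pi_Mh\|\le C_2L^{-2r/d}.
\end{equation}
If $C_1,C_2$ may depend on $M$, then \eqref{main} holds for all $L\ge1$.
\end{theorem}

Theorem \ref{thm:app} implies both bounds in \eqref{lin-rates}. Some dependence on $M$, left implicit in \cite{lin}, is unavoidable, because the middle term of \eqref{main} is at most $M$.

For fully connected networks the rate $L^{-2r/d}$ is due to Yarotsky \cite{y18} when $r\le1$. For general $r$ it is known with a width depending on $r$ \cite{yz,nagler} and with width $25d+31$ \cite{siegel}, whereas a block is designed to carry $2d+10$ numbers. Yang and Fan \cite{yangfan} transfer related rates for mixed smoothness to convolutional networks.

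The proofs known to us, including \cite{yz,lu,siegel,yang} and Nagler's recent simplified treatment of the standard components \cite{nagler}, share one plan. They locate the grid cell containing $x$, decode stored coefficients digit by digit, and evaluate a local polynomial. They then repair the result near cell boundaries, by a partition of unity or by a median of several copies of the network. Several of these papers also treat variable width, other norms or bounded weights, which we do not. For Theorem \ref{thm:app}, two observations make the decoder and the repair unnecessary.

First, every square table is close to a triangle wave applied entrywise to a matrix of rank one. A whole coefficient can therefore be read with one multiplication, an operation that is needed anyway (Lemma \ref{lem:table}). Second, when a \emph{continuous} piecewise polynomial is written in the Lagrange basis of a folded cell, the node attached to a basis function jumps only where that function vanishes. A wrong node near a jump is then harmless, and a single network is accurate on the whole cube (Lemma \ref{lem:spline}). We have not seen the second observation used for this purpose. The origins of the other ingredients are given in Section \ref{sec:proofs}.

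\section{Learning Rates Analysis}

Let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be independent samples from a distribution $\rho$ on $\I\times[-M,M]$, with regression function $f_\rho(x)=E[y\mid x]$. Put
$$
 \mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,
$$
and let $f_D$ be any minimizer of $\mathcal E_D$ over $\Net$.

\begin{theorem}\label{thm:learn}
Let $s\ge2$, $0<\delta<1$, $f_\rho\in Lip^{(r,c_0)}$ and $L\asymp m^{d/(4r+2d)}$. With probability at least $1-\delta$,
$$
 \mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\le C_3\Big(m^{-\frac{2r}{2r+d}}\log m+\frac1m\log\frac2\delta\Big),
$$
where $C_3$ is independent of $m$, $\delta$ and $\rho$.
\end{theorem}

The power of $m$ is minimax optimal \cite[Chapter 3]{gyorfi}. The factor $\log m$ replaces $(\log m)^{\max\{2r/d,2\}}$ in \cite[Theorem 3.1]{lin}. The gain comes from our approximation and capacity estimates; the statistical argument is the standard one.

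\section{Proofs}\label{sec:proofs}

Until Theorem \ref{thm:app} is proved, $C$ denotes constants depending only on $r,c_0,s,d$. We describe narrow networks as programs, with channels reserved for the input and for a running sum, as is customary (see \cite{dhp}). The state of a \emph{program} is a vector $v\in\R^{d+4}$. It consists of the input $x\in\I$, a running sum and three work registers, the last four being initially zero. A \emph{step} replaces $v$ by an affine function of $(v,\sigma(\lambda(v)))$, where $\lambda$ is affine and real-valued. Since $|t|=2\sigma(t)-t$, a step may use an absolute value instead of $\sigma$. The output is the final running sum.

The first lemma turns programs into convolutional networks. It is Zhou's factorization argument \cite{zhou-univ,zhou-down}, as used in \cite{han,lin}.

\begin{lemma}\label{lem:cnn}
The output of a program with $T$ steps agrees on $\I$ with a member of $\Net$ whenever $L\ge CT$.
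\end{lemma}

\begin{proof}
We claim that on bounded inputs a block of size $u$ realizes any map $\vec v\mapsto\sigma(W\vec v+\theta)$ with $W\in\R^{H\times u}$, input and output being padded with zeros. Put $c_{ju-k}=W_{jk}$, so that $(\vec c*\vec v)_{ju}=(W\vec v)_j$. If the block has $n$ layers, the polynomial $\sum_kc_kz^k$ has degree less than $uH\le n(s-1)$. Collect its real linear and quadratic factors into groups of degree $s-1$ or $s$, leaving at most one smaller group. Adding factors $1$ if necessary, we get $\vec c=\vec w^n*\dots*\vec w^1$ with admissible filters. Choose the first $n-1$ biases so large that $\sigma$ acts as the identity. The last layer then applies $\sigma$ to $\vec c*\vec v$ plus a constant vector of our choice. Take this vector equal to $\theta_j$ at position $ju$, $1\le j\le H$, and very negative elsewhere. Pooling gives the claim.

Now let $v^t$ be the state before step $t$, and take $K$ with $v^t+K\mathbf 1\ge0$ for all $t$ and $x$. The vector $h^t=(v^t+K\mathbf 1,\sigma(\lambda_t(v^t)),1)$ has $d+6\le H$ entries. It is $\sigma$ of an affine function of $v^t$, and $v^{t+1}$ is linear in $h^t$. Hence $T$ blocks compute $h^T$, and the output is linear in $h^T$. To reach depth $L$, use $W=I$, $\theta=0$ in spare blocks, and the filter $(1,0,\dots,0)$ with zero bias in an unfinished block.
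\end{proof}

Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ be the triangle wave. The second lemma collects three standard routines; (b) is due to Telgarsky \cite{telgarsky} and (c) to Yarotsky \cite{y17}.

\begin{lemma}\label{lem:routines}
Let $n,p\in\mathbb N$.
\begin{enumerate}
\item[(a)] A continuous piecewise linear function of one register, with at most $n$ knots, can be written into another register in $n+1$ steps.
\item[(b)] A register holding $t\in[-2^p,2^p]$ can be changed to $\tau(t)$ in $p+1$ steps.
\item[(c)] There is an operation $\otimes_p:[-1,1]^2\to[-1,1]$ with $|a\otimes_pb-ab|\le4^{-p}$ that takes $Cp$ steps and three registers, counting the two that initially hold $a$ and $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write the function as $\alpha+\beta t+\sum_{i\le n}\gamma_i\sigma(t-t_i)$. For (b), start from $\tau(2^{-p}t)=|2^{-p}t|$ and apply $p$ times the identity $\tau(2t)=1-|1-2\tau(t)|$.

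By the same identity, $\psi=\tau-\tau^2$ satisfies $4\psi(t)=\tau(2t)+\psi(2t)$. Iterating gives, for $|t|\le1$,
$$
 Q(t):=|t|-\sum_{j=1}^p4^{-j}\tau(2^jt)=t^2+4^{-p}\psi(2^pt).
$$
Thus $0\le Q(t)\le1$ and $0\le Q(t)-t^2\le4^{-p}$. Put $a\otimes_pb=Q(\frac{a+b}2)-Q(\frac{a-b}2)$. Two registers run through the values $\tau(2^j\frac{a\pm b}2)$ as in (b), and the third accumulates the result.
\end{proof}

The third lemma stores $n^2$ numbers at a cost proportional to $n$. Packing data into the digits of a weight goes back to \cite{bmm,y18}, and reading digits with a periodic function appears in \cite[Section 6]{yz} and \cite{syz-three}. Closest to our lemma is the sawtooth decoder of Shen, Yang and Zhang \cite{syz}. Here the shift to the required digit is performed by $\otimes$.

\begin{lemma}\label{lem:table}
Let $n,p\in\mathbb N$ and $y_0,\dots,y_{n^2-1}\in[-1,1]$. There is a function $Y:\R\to[-1,1]$, computable in $Cnp$ steps within the three work registers, such that $|Y(k)-y_k|\le8\cdot2^{-p}$ for $k=0,\dots,n^2-1$.
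\end{lemma}

\begin{proof}
Put $B=2^p$ and write $k=in+j$ with $0\le i,j<n$. Define base-$B$ digits $c_k$ and numbers $a_i\in[0,1)$ by
$$
 c_k=\lfloor B(1+y_k)/4\rfloor,\qquad a_i=\sum_{j=0}^{n-1}c_{in+j}B^{-j-1}.
$$
The fractional part of $a_iB^j$ and the number $(1+y_k)/4$ both lie in $[c_k/B,(c_k+1)/B)$. The function $2\tau(2t)-1$ has period $1$ and Lipschitz constant $4$, and it maps $(1+y_k)/4$ to $y_k$. Therefore
\begin{equation}\label{rank-one}
 |2\tau(2a_iB^j)-1-y_{in+j}|\le4/B.
\end{equation}
Let $a$, $e$ and $b$ be the piecewise linear interpolants of $k\mapsto a_i$, $k\mapsto j$ and $j\mapsto B^{j-n}$, extended to $\R$ by constants. Each has at most $2n$ knots, and $a,b$ take values in $[0,1]$. Set
$$
 Y(t)=2\tau\Big(2B^n\big[a(t)\otimes_{np}b(e(t))\big]\Big)-1.
$$
At $t=k$, the inexact product adds at most $4B^n4^{-np}\le4/B$ to the error in \eqref{rank-one}. To compute $Y$, write $a(t)$ and $e(t)$ into the two free registers, overwrite $t$ by $b(e(t))$, multiply, and apply $\tau$. By Lemma \ref{lem:routines} this takes $Cnp$ steps.
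\end{proof}

The fourth lemma is the main one. Divide $\I$ into $N^d$ equal cubes. Let $V_N$ be the space of continuous functions that are, on each cube, polynomials of degree at most $R$ in each variable.

\begin{lemma}\label{lem:spline}
Let $g\in V_N$ and $p\in\mathbb N$. In $CN^{d/2}p$ steps, leaving $x$ unchanged, a program can add to its running sum a function $\tilde g(x)$ with $\|g-\tilde g\|\le C2^{-p}\|g\|$.
\end{lemma}

\begin{proof}
We may assume $\|g\|=1$. Put $\varepsilon=2^{-p}$ and $Z=\{0,1/R,\dots,1\}$, and let
$$
 \ell_\nu(w)=\prod_{\nu'\in Z\setminus\{\nu\}}\frac{w-\nu'}{\nu-\nu'},\qquad\nu\in Z,
$$
be the Lagrange polynomials. For $t\in[0,N]$, choose an integer $k$ with $t\in[k,k+1]\subset[0,N]$. The wave $\tau$ maps this interval affinely onto $[0,1]$, with slope $\beta=\pm1$. The point sent to $\nu$ is $z_\nu(t)=t+\beta(\nu-\tau(t))$. Using this notation coordinatewise, Lagrange's formula on a cube containing $x$ reads
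\begin{equation}\label{lagrange}
 g(x)=\sum_{\nu\in Z^d}g\big(z_\nu(Nx)/N\big)\prod_{i=1}^d\ell_{\nu_i}(\tau(Nx_i)).
\end{equation}

The function $z_\nu$ is discontinuous, so we replace the slope by a difference quotient:
$$
 \tilde z_\nu(t)=t+\frac{\tau\big(t+\varepsilon(\nu-\tau(t))\big)-\tau(t)}{\varepsilon}.
$$
For every $t\in[0,N]$ and $\nu\in Z$,
\begin{equation}\label{dichotomy}
 \tilde z_\nu(t)=z_\nu(t)\qquad\text{or}\qquad|\ell_\nu(\tau(t))|\le C\varepsilon.
\end{equation}
Indeed, the equality holds if $t+\varepsilon(\nu-\tau(t))\in[k,k+1]$. Otherwise an endpoint $k'$ of that interval satisfies
$$
 |\tau(t)-\tau(k')|=|t-k'|<\varepsilon|\tau(t)-\nu|\le\varepsilon.
$$
The strict inequality forces $\tau(k')\ne\nu$. As $\tau(k')\in\{0,1\}\subset Z$, it is a zero of $\ell_\nu$, and \eqref{dichotomy} follows.

The linear form $\kappa(z)=\sum_{i=1}^d(RN+1)^{i-1}Rz_i$ numbers the nodes $z\in\{0,1/R,\dots,N\}^d$ from $0$ to $(RN+1)^d-1$. Lemma \ref{lem:table}, with $n=\lceil(RN+1)^{d/2}\rceil$, provides $Y$ with $|Y(\kappa(z))-g(z/N)|\le8\varepsilon$ at every node. Consider
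\begin{equation}\label{network}
 \sum_{\nu\in Z^d}Y\big(\kappa(\tilde z_\nu(Nx))\big)\prod_{i=1}^d\ell_{\nu_i}(\tau(Nx_i)).
\end{equation}
Each term is within $C\varepsilon$ of the corresponding term of \eqref{lagrange}. If $\tilde z_\nu(Nx)=z_\nu(Nx)$, this follows from the choice of $Y$. If not, both terms are at most $C\varepsilon$ in modulus, by \eqref{dichotomy} and $|Y|\le1$.

Each term of \eqref{network} is a constant times a product of $dR+1$ numbers in $[-1,1]$, namely a value of $Y$ and factors $\tau(Nx_i)-\nu'$. Define $\tilde g$ by multiplying these successively with $\otimes_p$. This changes each product by at most $dR\,4^{-p}$, so $\|g-\tilde g\|\le C\varepsilon$.

The program treats the $(R+1)^d$ terms in turn. It accumulates $\kappa(\tilde z_\nu(Nx))$ in one register, using a second for the values of $\tau$, and applies $Y$. It then forms the other factors one at a time in the second register and multiplies them in. Finally it adds the term to the running sum. This takes $C(\log(2N)+np+p)\le CN^{d/2}p$ steps.
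\end{proof}

The last lemma is the quadratic VC bound of Goldberg and Jerrum \cite{gj}, in our setting. It is usually deduced from Warren's theorem \cite{warren}. A crude count of critical points suffices, using a perturbation by high powers that is familiar in real algebraic geometry (see \cite{bpr}).

\begin{lemma}\label{lem:signs}
Let $x_1,\dots,x_m\in\I$ and $y_1,\dots,y_m\in\R$. Suppose that for every $\omega\in\{\pm1\}^m$ some $h\in\Net$ satisfies $\omega_i(h(x_i)-y_i)>0$ for all $i$. Then $m\le C_0L^2$, where $C_0$ depends only on $s$ and $d$.
\end{lemma}

\begin{proof}
Regard $F_i=h(x_i)-y_i$ as a continuous function of the parameter vector $w\in\R^q$, where $q\le CL$. The activations and poolings amount to at most $CL$ maxima of two numbers. Prescribing which argument each maximum returns turns $F_i$ into a polynomial of degree at most $L+1$. Let $P$ be the product of all nonzero polynomials arising in this way, over all $i$. Its degree $\Delta$ is at most $m2^{CL}$.

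The $2^m$ sets $U_\omega=\{w:\omega_iF_i(w)>0\text{ for all }i\}$ are open, disjoint and nonempty. At a boundary point of $U_\omega$ some $F_i$ vanishes. Along a suitable sequence in $U_\omega$ tending to that point, $F_i$ agrees with one fixed factor of $P$. Hence $P=0$ on $\partial U_\omega$.

Choose a point with $P\ne0$ in each $U_\omega$, and then $\gamma>0$ so small that
$$
 G(w)=P(w)^2-\gamma\sum_{k=1}^qw_k^{2\Delta+2}
$$
is positive at all these points. Since $G\le0$ on $\partial U_\omega$ and $G\to-\infty$ at infinity, $G$ has a local maximum in each $U_\omega$. At these $2^m$ maxima, the equation $\partial_kG=0$ expresses $w_k^{2\Delta+1}$ as a polynomial of lower total degree. By repeated substitution, every polynomial agrees at these points with one of degree at most $2\Delta$ in each variable. Polynomials interpolate arbitrary data on a finite set, so comparing dimensions gives $2^m\le(2\Delta+1)^q$. Thus $m\le CL(L+\log m)\le CL(L+\sqrt m)$, and the lemma follows.
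\end{proof}

We can now prove the main theorem. The upper bound spends fewer digits on finer scales, as in Siegel's proof \cite{siegel}. The lower bound is the usual argument with bump functions, as in \cite{y17}.

\begin{proof}[Proof of Theorem \ref{thm:app}]
Let $f\in Lip_M^{(r,c_0)}$, and let $I_Nf$ be its Lagrange interpolant, given by the right side of \eqref{lagrange} with $f$ in place of $g$. On a face shared by two cubes it is determined by the nodes in that face, so $I_Nf\in V_N$. On each cube, $I_N$ has norm at most $C$ and reproduces the Taylor polynomial of $f$ of degree $R-1$ at the center, which is within $CN^{-r}$ of $f$ there. Hence $\|f-I_Nf\|\le CN^{-r}$.

Put $g_0=I_1f$ and $g_j=I_{2^j}f-I_{2^{j-1}}f$ for $1\le j\le J$. Then $g_j\in V_{2^j}$, $\|g_0\|\le CM$, and $\|g_j\|\le C2^{-jr}$ for $j\ge1$. Apply Lemma \ref{lem:spline} to $g_0,\dots,g_J$ in turn, with $p=(R+1)(J-j+1)$ for $g_j$. The resulting program has at most
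$$
 C\sum_{j=0}^J2^{jd/2}(J-j+1)\le C2^{Jd/2}
$$
steps, and its output $h=\sum_j\tilde g_j$ satisfies
\begin{align}
 \|f-h\|&\le C2^{-Jr}+CM2^{-(r+1)J}+C\sum_{j=1}^J2^{-jr}2^{-(r+1)(J-j)}\notag\\
 &\le C(1+M2^{-J})\,2^{-Jr}.\label{upper}
\end{align}
By Lemma \ref{lem:cnn}, $h\in\Net$ if $L\ge C2^{Jd/2}$. Take the largest such $J$. For $L\ge L_0$ we have $2^J\ge M$, and so $\|f-\pi_Mh\|\le\|f-h\|\le C_2L^{-2r/d}$.

For the lower bound, let $N$ be the least positive integer with $N^d>C_0L^2$. Fix a smooth $\phi:\R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ at the center. For signs $\omega_k=\pm1$, put
$$
 f_\omega(x)=cN^{-r}\sum_{k\in\{0,\dots,N-1\}^d}\omega_k\phi(Nx-k).
$$
The derivatives of order $R-1$ of $\sum_k\omega_k\phi(\cdot-k)$ are bounded and Lipschitz, hence $\mu$-H\"older, uniformly in $N$ and $\omega$. By scaling, $f_\omega\in Lip^{(r,c_0)}$ for some $c=c(r,c_0,d)>0$. Also $\|f_\omega\|=cN^{-r}\le M$ for $L\ge L_0$. Apply Lemma \ref{lem:signs} to the centers $x_k$ of the $N^d$ cubes, with $y_k=0$. It gives an $\omega$ such that every $h\in\Net$ has $\omega_kh(x_k)\le0$ for some $k$. Therefore $\|f_\omega-\pi_Mh\|\ge cN^{-r}\ge C_1L^{-2r/d}$.

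For $L<L_0$, use $h=0$ in the upper bound and replace $c$ by $\min\{c,M\}$ in the lower bound. This proves the last assertion.
\end{proof}

Only the learning rate requires an outside result. The following lemma is \cite[Theorem 11.4]{gyorfi} with $\epsilon=1/2$ and $\beta=1/m$, the covering number being bounded by \cite[Theorem 9.4]{gyorfi}.

\begin{lemma}\label{lem:oracle}
Let $\mathcal F$ be a class of functions $\I\to[-M,M]$ whose subgraphs have VC dimension at most $V$, where $V\ge2$. With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies
$$
 \mathcal E(f)-\mathcal E(f_\rho)\le2\big(\mathcal E_D(f)-\mathcal E_D(f_\rho)\big)+\frac{C_M}m\Big(V\log m+\log\frac2\delta\Big),
$$
where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Constants may now depend on $M$. If the subgraphs of $\pi_M\Net$ shatter a finite set, then lowering its points slightly gives the hypothesis of Lemma \ref{lem:signs}. So Lemma \ref{lem:oracle} applies to $\pi_M\Net$ with $V=CL^2$.

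Since $\|f_\rho\|\le M$, the proof above gives a fixed $h\in\Net$ with $\|h-f_\rho\|\le\eta:=CL^{-2r/d}$. The variable $(h(x)-y)^2-(f_\rho(x)-y)^2$ has mean at most $\eta^2$ and modulus at most $C\eta$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$
 \mathcal E_D(h)-\mathcal E_D(f_\rho)\le\eta^2+C\eta\sqrt{\frac{\log(2/\delta)}m}\le C\Big(\eta^2+\frac{\log(2/\delta)}m\Big).
$$
Moreover $\mathcal E_D(\pi_Mf_D)\le\mathcal E_D(f_D)\le\mathcal E_D(h)$. Hence, with probability at least $1-\delta$,
$$
 \mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\le C\Big(L^{-4r/d}+\frac{L^2\log m}m+\frac{\log(2/\delta)}m\Big).
$$
Substituting $L\asymp m^{d/(4r+2d)}$ gives the result.
\end{proof}

\end{document}
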